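\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Linear Convergence of Asynchronous Distributed ADMM under Markov
Sampling: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study consensus ADMM in which one node, selected by a Markov chain, is
active at each iteration. Shah and Avrachenkov stated that their algorithm of
this kind converges linearly in expectation for smooth, strongly convex costs.
That theorem is false as stated, already for three nodes with quadratic costs.
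We prove linear convergence when their dual update is replaced by the standard
Douglas--Rachford one, for every irreducible chain and every penalty parameter.
The proof takes about a page and needs no mixing estimate. Both results come
from one identity for mean hitting times.
\end{abstract}

\section{Introduction}

A network of $N\ge2$ agents is to solve
\begin{equation}\label{prob}
\min_{x\in\R^n}\ \sum_{i=1}^N f_i(x),
\end{equation}
where only agent $i$ knows $f_i$. The agents need neither a common clock nor a
server if a token walks through the network and only its holder computes. Shah
and Avrachenkov \cite{SA} proposed such a version of the Alternating Direction
Method of Multipliers (ADMM). Their main result, Theorem~2 of \cite{SA}, asserts
that it converges linearly in mean square.

\medskip
\textbf{Contributions :} That theorem cannot be proved as it stands. When
started at zero with a uniform stationary distribution, the algorithm of
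\cite{SA} fails to converge to the minimizer whenever the minimizer is nonzero
(Proposition~\ref{false}).

We therefore prove a corrected statement (Theorem~\ref{main}). It keeps the
costs, the network, the local minimization, the norm and the single active node
of \cite{SA}. It needs no aperiodicity, no burn-in period and no condition on
the stationary distribution. Three things change: the update of the edge
variables is repaired, the error is the distance to the set of optimal
primal-dual pairs, and the rate is expressed through hitting times. For a given
network and chain, this rate is at least a fixed multiple of the one claimed in
\cite{SA}, uniformly in the costs and the penalty.

Apart from elementary facts, the proof uses only Kac's return time formula and
the cocoercivity of gradients. It does not pass through the contraction theorem
for synchronous ADMM, and it treats the primal and dual iterates together.

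\medskip
\textbf{Related Literature :} Linear convergence of synchronous consensus ADMM
is due to Shi et al.\ \cite{Shi}. Our identity (\ref{energy}) is a one-node form
of their energy estimate. Iutzeler et al.\ \cite{Iut} derived asynchronous ADMM
as a randomized Douglas--Rachford iteration, and weighted each block by the
inverse of its activation probability. The repaired update is not new. It is the
decentralized ADMM of Peng et al.\ \cite[Sec.~2.6.2]{ARock}, and the loss-free
case, with relaxation $1/2$, of Algorithm~2 of Bastianello et al.\ \cite{Bas}.
The latter paper proves local linear convergence for twice continuously
differentiable, strongly convex costs. Latafat et al.\ \cite{Lat} obtain linear
rates for a related method under metric subregularity. These randomized analyses
assume activations that are independent over time. Cyclic activation of a
related method is treated in \cite{ZH}.

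For Markov sampling, Mao et al.\ \cite{Walk} prove a linear rate for a different
ADMM, with least squares costs and a large penalty. Even \cite{Even} obtains
hitting time bounds for gradient methods. We know of no earlier proof of
Theorem~\ref{main}. Two devices in our proof are classical: correcting a
Lyapunov function by a solution of Poisson's equation \cite{BMP}, and Datko's
passage from summability to geometric decay \cite{Datko}.

\medskip
Section II gives the model, the hitting time identity and the two algorithms.
Section III proves linear convergence, and Section IV gives the counterexample.

\section{Background}

\subsection{Distributed model}

The agents are the nodes of a simple undirected graph
$\mathcal G=(\mathcal V,\mathcal E)$. We write $\N(i)$ for the neighbours of
$i$, $d$ for the largest degree, and $\A$ for the set of arcs, which contains
both orientations of every edge.

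\medskip
\noindent\textbf{Assumption 1 :} $\mathcal G$ is connected, and the active nodes
$\xi_0,\xi_1,\dots$ form an irreducible Markov chain on $\mathcal V$, with
transition matrix $P$ and stationary distribution $\pi$.

\medskip
Initial conditions, including $\xi_0$, are deterministic, and $\F_k$ is the
$\sigma$-field generated by $\xi_0,\dots,\xi_k$. Let $H_i(s)$ be the mean time
to reach $i$ from $s$, with $H_i(i)=0$, and put
\[
T:=1+\max_{i,s}H_i(s),\qquad K:=\max_{(i,j)\in\A}\big(H_i(j)+H_j(i)\big).
\]
Kac's formula \cite[Ch.~2]{AF} says that the mean return time to $i$ is
$1/\pi_i$. Conditioning on the first step therefore gives
\begin{equation}\label{kac}
(PH_i)(s)=H_i(s)-1+\ind\{s=i\}/\pi_i .
\end{equation}
For each arc $(i,j)$ define the weight
\[
m_{ij}(s):=H_i(s)+H_j(i)-H_j(s).
\]
The triangle inequality for hitting times and (\ref{kac}) give
\begin{equation}\label{m}
0\le m_{ij}\le K,\qquad m_{ij}(i)=0,\qquad
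(Pm_{ij})(s)=m_{ij}(s)+\frac{\ind\{s=i\}}{\pi_i}-\frac{\ind\{s=j\}}{\pi_j}.
\end{equation}
In particular $1/\pi_i=(Pm_{ij})(i)\le K$.

The next lemma concerns quantities that are written by $i$ and read by $j$. The
weights suit this purpose because $\pi_jm_{ij}(s)$ is the mean number of visits
to $j$, starting from $s$, before the chain reaches $i$ \cite[Ch.~2]{AF}.

\begin{lem}\label{key}
For $(i,j)\in\A$, let $y_{ij}(k+1)$ be $\F_k$-measurable and equal to
$y_{ij}(k)$ unless $\xi_k=i$. Put
$U_k:=\sum_{(i,j)\in\A}m_{ij}(\xi_k)\,y_{ij}(k)$. Then, on the event
$\{\xi_k=i\}$,
\[
\EX[U_{k+1}\mid\F_k]-U_k
=\frac1{\pi_i}\sum_{j\in\N(i)}\big(y_{ij}(k+1)-y_{ji}(k)\big).
\]
\end{lem}

\begin{proof}
Given $\F_k$, only the weights in $U_{k+1}$ are random, and (\ref{m}) gives
their means. The weight of an arc $(i,j)$ goes from $0$ to $1/\pi_i$ in mean. An
arc $(j,i)$ keeps its value, and its weight falls by $1/\pi_i$ in mean. Every
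other arc keeps its value and, in mean, its weight.
\end{proof}

\subsection{ADMM Algorithm}

Consensus ADMM \cite{Shi,SA} uses node variables $x_i$, edge variables
$z_{ij}=z_{ji}$ and multipliers $\beta_{ij}=-\beta_{ji}$. Define the incidence
matrices by $(I_\pm\beta)_i:=\sum_{j\in\N(i)}(\beta_{ij}\pm\beta_{ji})$, and let
$\mu:=I_-\beta$, so that $\mu_i=2\sum_{j\in\N(i)}\beta_{ij}$. Given a penalty
$\rho>0$, every node of the synchronous method computes
\begin{equation}\label{xup}
x_i(k+1)=\argmin_x\Big\{f_i(x)+\langle\mu_i(k),x\rangle
+\rho\sum_{j\in\N(i)}\|x-z_{ij}(k)\|^2\Big\},
\end{equation}
after which
\begin{equation}\label{sync}
z_{ij}(k+1)=\tfrac12\big(x_i(k+1)+x_j(k+1)\big),\qquad
\beta_{ij}(k+1)=\beta_{ij}(k)+\tfrac\rho2\big(x_i(k+1)-x_j(k+1)\big).
\end{equation}

\subsection{Asynchronous ADMM}

In both algorithms below, $i=\xi_k$ is the active node, and stored variables
that are not mentioned keep their values.

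\medskip
\noindent\textbf{Algorithm 1 (from \cite{SA}) :} Store $x$ and $\mu$, and let
$z_{ij}$ stand for $(x_i+x_j)/2$. Node $i$ performs (\ref{xup}) and sets
\begin{equation}\label{muup}
\mu_i(k+1)=\mu_i(k)+\rho\sum_{j\in\N(i)}\big(x_i(k+1)-x_j(k)\big).
\end{equation}

\noindent\textbf{Algorithm 2 (repaired; see \cite{ARock,Bas}) :} Store $x$, a
symmetric $z$ and an antisymmetric $\beta$, and let $\mu=I_-\beta$. Node $i$
performs (\ref{xup}). For each $j\in\N(i)$ it then sets
\begin{equation}\label{edgeup}
z_{ij}(k+1)=z_{ij}(k)+\tfrac12r_j,\qquad
\beta_{ij}(k+1)=\beta_{ij}(k)+\tfrac\rho2r_j,\qquad
r_j:=x_i(k+1)-z_{ij}(k),
\end{equation}
keeping $z_{ji}=z_{ij}$ and $\beta_{ji}=-\beta_{ij}$.

\medskip
If both ends of an edge added their increments (\ref{edgeup}) at once, the
result would be (\ref{sync}). In the variables
\[
v_{ij}:=z_{ij}+\beta_{ij}/\rho,
\]
the step (\ref{edgeup}) adds $r_j$ to $v_{ij}$ and leaves $v_{ji}$ unchanged.
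These variables determine $z$ and $\beta$. So if node $i$ holds
$(v_{ij})_{j\in\N(i)}$, it reads from its neighbours and writes only its own
variables, as in Algorithm~1.

\section{Convergence Analysis}

\noindent\textbf{Assumption 2 :} Every $f_i$ is $\nu$-strongly convex, $\nu>0$,
with an $L$-Lipschitz gradient.

\medskip
Then $L\ge\nu$, and for all $x,y$,
\begin{equation}\label{coco}
\langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle\ge
\max\Big\{\nu\|x-y\|^2,\ \tfrac1L\|\nabla f_i(x)-\nabla f_i(y)\|^2\Big\}.
\end{equation}
The second bound is cocoercivity \cite[Thm.~2.1.5]{Nes}.

Write $w=(z,\beta)$ and $\|w\|_G^2:=\rho\|z\|^2+\|\beta\|^2/\rho$, with sums
over arcs. Let $x^*$ solve (\ref{prob}). The optimal primal-dual pairs form the
affine set
\[
W^*:=\{(z,\beta):\ z_{ij}=x^*\text{ for all }(i,j)\in\A,\ \
(I_-\beta)_i=-\nabla f_i(x^*)\text{ for all }i\}.
\]
It is nonempty because $\sum_i\nabla f_i(x^*)=0$ and $\mathcal G$ is connected.
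If $(z^*,\beta^*)$ is the point of $W^*$ nearest to $w$, then $\beta-\beta^*$
lies in the range of $I_-^T$, which consists of antisymmetric vectors. Hence
$\beta^*$ is antisymmetric whenever $\beta$ is, and
\begin{equation}\label{sing}
\sigma\|\beta-\beta^*\|\le\|I_-(\beta-\beta^*)\|,
\end{equation}
where $\sigma$ is the smallest nonzero singular value of $I_-$. In \cite{SA} all
multipliers are taken in the range of $I_-^T$. The nearest point is then always
the same pair $w^*$, and $\dist_G(w,W^*)=\|w-w^*\|_G$.

Theorem~2 of \cite{SA} concerns Algorithm~1 with an aperiodic chain that moves
along the edges of $\mathcal G$. It asserts that, for some $k'$ with
$\alpha_{k'}>0$ and all $k>k'$,
\begin{equation}\label{claim}
\EX\|w(k+1)-w^*\|_G^2\le(1-\alpha_{k'})^{k-k'}\,\EX\|w(k')-w^*\|_G^2 .
\end{equation}
Here $|(P^k)_{ij}-\pi_j|\le b\gamma^k$ with $\gamma\in(0,1)$, and
\[
\alpha_{k'}=\pi_{\min}-b\gamma^{k'}-\frac{\pi_{\max}+b\gamma^{k'}}{1+c},\qquad
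c=\min\Big\{\frac{(\kappa-1)\sigma^2}{\kappa\|I_+\|^2},\
\frac{\nu}{\kappa L^2/(\rho\sigma^2)+\rho\|I_+\|^2/4}\Big\},
\]
where $\kappa>1$ so that $c>0$. The corrected statement is as follows.

\begin{thm}\label{main}
Let Assumptions 1 and 2 hold. Run Algorithm~2 with any $\rho>0$ from any initial
condition, and put
\[
e(k):=\dist_G^2(w(k),W^*)+\rho d\sum_{i=1}^N\|x_i(k)-x^*\|^2 .
\]
Then for all $k\ge0$,
\[
\EX[e(k)]\le\frac{2C_1}{\alpha}\,(1-\alpha)^k\,e(0),
\]
where
\[
\alpha:=\frac1{T+C_1C_2K},\qquad C_1:=1+\frac{8d}{\sigma^2},\qquad
C_2:=\frac{8\rho d}{\nu}+\frac{L}{\rho d}.
\]
\end{thm}

\begin{proof}
Subtract $x^*$ from each $x_i$, subtract from $w$ the point of $W^*$ nearest to
$w(0)$, and replace $f_i$ by
$f_i(x^*+\cdot)-\langle\nabla f_i(x^*),\cdot\rangle$. This preserves
(\ref{xup}) and (\ref{edgeup}). So we may assume that $x^*=0$, that
$\nabla f_i(0)=0$, and that the nearest point is $0$. Symmetric and
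antisymmetric vectors are orthogonal, so $\|w\|_G^2=\rho\|v\|^2$.

When discussing step $k$ we write $i=\xi_k$, $u=x_i(k+1)$ and $g=\nabla f_i(u)$.
A superscript $+$ marks values at time $k+1$, and $j$ ranges over $\N(i)$. Put
\[
D_k:=\langle g,u\rangle+\rho\sum_j\|r_j\|^2\ \ge0 .
\]

\noindent\textit{Claim 1 :}
$\sum_{k\ge0}\EX[D_k/\pi_{\xi_k}]\le K\,e(0)$.

\smallskip
The optimality condition of (\ref{xup}) and the update (\ref{edgeup}) read
\begin{equation}\label{step}
g=2\rho\sum_j(v_{ji}-u),\qquad v_{ij}^+-r_j=v_{ij},\qquad
v_{ij}^++r_j=2u-v_{ji}.
\end{equation}
By the parallelogram law,
\[
2\|v_{ij}^+\|^2+2\|r_j\|^2=\|v_{ij}\|^2+\|v_{ji}\|^2-4\langle v_{ji}-u,u\rangle .
\]
Multiply by $\rho/2$ and sum over $j$. With $y_{ij}:=\frac\rho2\|v_{ij}\|^2$,
this gives
\begin{equation}\label{energy}
\sum_j(y_{ij}^+-y_{ji})+\sum_j(y_{ij}^+-y_{ij})=-D_k .
\end{equation}
Now consider
\[
V_k:=\sum_{(p,q)\in\A}\Big(m_{pq}(\xi_k)+\frac1{\pi_p}\Big)\,y_{pq}(k)\ \ge0 .
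\]
Lemma~\ref{key} and (\ref{energy}) show that
$\EX[V_{k+1}\mid\F_k]-V_k=-D_k/\pi_{\xi_k}$. Both $m_{pq}$ and $1/\pi_p$ are at
most $K$, so $V_0\le K\rho\|v(0)\|^2\le K\,e(0)$. Taking expectations and
summing over $k$ proves the claim.

\medskip
Next we measure the error by local terms. Put
\[
a_p:=\sum_{q\in\N(p)}v_{pq}=\sum_{q\in\N(p)}z_{pq}+\frac{\mu_p}{2\rho},\qquad
Q:=\rho\sum_{(p,q)\in\A}\|z_{pq}\|^2
+\rho\sum_p\Big(d\|x_p\|^2+\frac{\|a_p\|^2}{d}\Big).
\]

\noindent\textit{Claim 2 :}
$\sum_{k\ge0}\EX[Q(k)]\le T\,Q(0)+C_2\sum_{k\ge0}\EX[D_k/\pi_{\xi_k}]$.

\smallskip
Step $k$ rewrites the terms of $Q$ whose index contains $i$, and no others. By
(\ref{edgeup}) and (\ref{step}),
\[
z_{ij}^+=z_{ji}^+=u-\frac{r_j}2,\qquad x_i^+=u,\qquad
a_i^+=|\N(i)|\,u-\sum_jr_j-\frac g{2\rho}.
\]
By Cauchy--Schwarz,
\[
2\sum_j\|z_{ij}^+\|^2\le4d\|u\|^2+\sum_j\|r_j\|^2,\qquad
\frac{\|a_i^+\|^2}{d}\le3d\|u\|^2+3\sum_j\|r_j\|^2+\frac{3\|g\|^2}{4\rho^2d}.
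\]
So the newly written terms add up to at most
\[
8\rho d\|u\|^2+\frac{\|g\|^2}{\rho d}+4\rho\sum_j\|r_j\|^2\le C_2D_k,
\]
by (\ref{coco}) and $C_2\ge2\sqrt{8L/\nu}>4$. These terms are
$\F_k$-measurable. If $l>k$ is the time of the next visit to $i$, they appear at
most in $Q(k+1),\dots,Q(l)$ before being rewritten, and
$\EX[l-k\mid\F_k]=1/\pi_i$. Likewise, each term of $Q(0)$ appears on average at
most $T$ times before it is first rewritten. Adding these nonnegative
contributions proves the claim.

\medskip
\noindent\textit{Claim 3 :} $Q(0)\le2e(0)$ and $e(0)\le C_1Q(0)$.

\smallskip
The first bound follows from $\rho\|a\|^2/d\le\rho\|v\|^2=\|w\|_G^2$. For the
second, use (\ref{sing}) at time $0$ and $\mu_p=2\rho(a_p-\sum_qz_{pq})$ to get
\[
\frac{\|\beta\|^2}{\rho}\le\frac{\|\mu\|^2}{\rho\sigma^2}
\le\frac{8\rho}{\sigma^2}\big(\|a\|^2+d\|z\|^2\big)\le\frac{8d}{\sigma^2}\,Q .
\]
The remaining terms of $e$ are terms of $Q$, so the claim follows.

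\medskip
Together, the three claims give
\begin{equation}\label{total}
\sum_{k\ge0}\EX[Q(k)]\le Q(0)/\alpha .
\end{equation}
In the original coordinates, $Q$ depends only on $x_p-x^*$, $z_{pq}-x^*$ and
$\mu_p+\nabla f_p(x^*)$. It does not depend on which point of $W^*$ was moved to
the origin. Hence Claim~3 and (\ref{total}) hold, with the same function $Q$,
from every initial condition. By the Markov property at time $k$, the tail sums
$R_k:=\sum_{l\ge k}\EX[Q(l)]$ satisfy
\[
\alpha R_k\le\EX[Q(k)]=R_k-R_{k+1}.
\]
Thus $R_k\le(1-\alpha)^kR_0$. Since $\EX[e(k)]\le C_1R_k$ and
$R_0\le2e(0)/\alpha$, the theorem follows.
\end{proof}

We compare Theorem~\ref{main} with (\ref{claim}).
\begin{itemize}
\item \emph{Form of the bound.} Let $0<\alpha'<\alpha$. The sequence
$(1-\alpha')^{-k}\,\EX\dist_G^2(w(k),W^*)$ tends to zero, so it attains its
maximum over any half-line $k\ge k_0$ at some $k'$. For that $k'$, Algorithm~2
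satisfies (\ref{claim}) with the rate $\alpha'$ and the distance to $W^*$.

\item \emph{Convergence to a point.} Use (\ref{energy}) with the origin at the
point of $W^*$ nearest to $w(k)$. It gives
$\|w(k+1)-w(k)\|_G^2=\rho\sum_j\|r_j\|^2\le D_k\le e(k)/2$. Hence $w(k)$
converges in mean square, at the same rate, to a possibly random point of $W^*$.

\item \emph{Dependence on the costs and the penalty.} We have $\sigma^2\le4d$,
because $I_-I_-^T$ is twice the graph Laplacian, and $\|I_+\|^2\ge2d$. So
$1/c\ge L/(4\rho d)+\rho d/(2\nu)\ge C_2/16$. As $\alpha_{k'}\le c$,
\[
\alpha\ge\frac{c}{16(T+C_1K)}\ge\frac{\alpha_{k'}}{16(T+C_1K)} .
\]
The denominator depends only on the network and the chain.

\item \emph{Dependence on the chain.} Take two nodes, and let the chain switch
between them with probability $\varepsilon$. With probability at least
$(1-\varepsilon)^k$, one node still holds its initial variables at time $k$. So
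no rate above $\varepsilon$ is possible. Our $\alpha$ has exactly this order,
since $T=1+1/\varepsilon$ and $K=2/\varepsilon$. In contrast,
$\alpha_{k'}\to c/(2+2c)$ as $k'\to\infty$, whatever $\varepsilon$ is.
\end{itemize}

\section{Counterexample}

We return to Algorithm~1 and take $\pi$ uniform. In this case $\alpha_{k'}>0$
for all large $k'$, so the theorem of \cite{SA} asserts convergence.

\begin{prop}\label{false}
Let Assumptions 1 and 2 hold, with $\pi$ uniform and $x^*\ne0$. Run Algorithm~1
with any $\rho>0$ from $x(0)=\mu(0)=0$. Then $\sum_i\EX\|x_i(k)-x^*\|$ does not
tend to zero.
\end{prop}

\begin{proof}
Apply Lemma~\ref{key} with $y_{ij}=x_i$ and compare with (\ref{muup}). This
shows that $N\sum_i\mu_i(k)-\rho U_k$ is a martingale. It starts at zero, so
\begin{equation}\label{cons}
N\sum_i\EX[\mu_i(k)]=\rho\sum_{(i,j)\in\A}\EX[m_{ij}(\xi_k)\,x_i(k)] .
\end{equation}
Suppose that every $x_i(k)$ tends to $x^*$ in mean, and put
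$\delta_i(k):=\|\mu_i(k)+\nabla f_i(x^*)\|$. On the event $\{\xi_k=i\}$,
(\ref{xup}) gives
\[
\mu_i(k)=-\nabla f_i(x_i(k+1))
-\rho\sum_{j\in\N(i)}\big(2x_i(k+1)-x_i(k)-x_j(k)\big).
\]
Since $\nabla f_i$ is Lipschitz, $\EX[\delta_i(k)\ind\{\xi_k=i\}]\to0$. From any
state, the chain reaches $i$ within $N$ steps with probability at least some
$\theta>0$, and $\mu_i$ does not change in the meantime. Therefore
\[
\theta\,\EX[\delta_i(k)]\le\sum_{l=k}^{k+N}\EX[\delta_i(l)\ind\{\xi_l=i\}]\to0 .
\]
As $\sum_i\nabla f_i(x^*)=0$, the left side of (\ref{cons}) tends to zero. The
right side equals $\rho\,\EX[\sum_{(i,j)}m_{ij}(\xi_k)]\,x^*+o(1)$. The weights
are nonnegative and $m_{ij}(j)=H_i(j)+H_j(i)\ge2$, so their sum is always at
least $2$. This forces $x^*=0$, a contradiction.
\end{proof}

For an explicit instance, take the triangle with $P_{ij}=1/2$ for $i\ne j$, and
the estimation costs $f_i(x)=(x-1)^2$. Start all variables at zero. The chain is
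irreducible and aperiodic, $\pi$ is uniform, and every hypothesis of \cite{SA}
holds. Here $x_1=z_{12}+z_{13}-z_{23}$, and similarly for $x_2$ and $x_3$. So
(\ref{claim}) would imply $x_i(k)\to1$ in mean square, contrary to
Proposition~\ref{false}. Only the $z$-part of (\ref{claim}) is used, so it does
not matter how $\beta(k)$ is recovered from $\mu(k)$.

We close with two comments.
\begin{itemize}
\item The argument of \cite{SA} fails in at least two places. It relies on
$\mu=I_-\beta$, and hence on $\sum_i\mu_i=0$, which (\ref{muup}) does not
preserve. It also factors expectations as if $\xi_k$ were independent of $w(k)$.
The update (\ref{edgeup}) repairs the first defect, and Lemma~\ref{key} takes
the place of independence.

\item A later arXiv version of \cite{SA} changes the dual step of Algorithm~1.
When the chain moves from $j$ to $i$, it adds $\frac\rho2(x_i(k+1)-x_j(k))$ to
the single multiplier $\beta_{ij}=-\beta_{ji}$. Convergence to $w^*$ fails there
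too. On the triangle with $f_i(x)=x^2$, the iteration is linear in $(x,\beta)$
and $w^*=0$. An antisymmetric $\beta$ lies in the range of $I_-^T$ exactly when
$\Gamma:=\beta_{12}+\beta_{23}+\beta_{31}=0$. For each choice of the first arc,
the initial states from which the iterates tend to $0$ in mean square form a
subspace. This subspace misses the fixed point $x=0$,
$\beta_{12}=\beta_{23}=\beta_{31}=1$. If the stated theorem held, it would
therefore equal the hyperplane $\Gamma=0$, and no trajectory could leave that
hyperplane. But one step from $x=(1,1,1)$, $\beta=0$ gives
$x_i=2\rho/(1+2\rho)\ne1$, and so $\Gamma\ne0$. This argument concerns the
multipliers only. We do not decide whether the primal iterates of that variant
converge.
\end{itemize}

\end{document}
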